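# Sparse Gegenbauer wave fields on spheres: Determination from any cap and optimal extrapolation rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every continuous isotropic matrix-valued covariance function on $\mathbb S^d$, $d\ge2$, is reproduced by a series of Gegenbauer waves with independent uniform poles. We ask how much of a realization is fixed by its values on a small cap. If there are $O(n^\kappa)$ waves of degree $n$, with $\kappa<d-1$, then almost surely all of it is, with Lipschitz stability in $L^2$. The poles and amplitudes are unknown, and no smoothness is assumed. The exponent $d-1$ is sharp for Gaussian amplitudes and Schoenberg matrices with polynomially bounded inverses. Next, take Gaussian amplitudes, about $n^\kappa$ waves of degree $n$, and Schoenberg matrices with trace of order $n^{-1-\varepsilon}$. Given $N$ noisy observations sampled uniformly in any fixed cap, the posterior contracts on the whole sphere at the rate $(\log N/N)^{\varepsilon/(2+2\kappa+2\varepsilon)}$. No predictor does better, wherever the sites are placed in advance. Without noise, we find the optimal rate up to a logarithmic factor.

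**Keywords and phrases:** Extrapolation, gap theorem, Gegenbauer wave, multivariate random field, posterior contraction, sphere.

## 1. Introduction

This paper concerns prediction for multivariate isotropic random fields on $\mathbb S^d$ that are built from Gegenbauer waves. Ma (2016) reproduced isotropic covariance functions by a series of such waves with one common random pole. Alegría et al. (2021, Equation (21)) obtained a more flexible field by giving each degree its own independent pole. They bounded its truncation error and suggested superposing copies to approach Gaussianity. Related constructions are the turning arcs method of Alegría, Emery and Lantuéjoul (2020) and the sparse fields of Greco and Marinucci (2026).

We ask what the values of this field on a small cap say about the rest of the sphere. For Gaussian fields with power-law spectra, they leave a positive error, and such fields are even strongly locally nondeterministic (Lu, Ma and Xiao, 2023). Kriging uses only the covariance, so it leaves the same error for the wave series. Nevertheless, the series with independent poles is determined by its values on any cap. A count of parameters does not explain this, since the series with a common pole has fewer parameters and is not determined.

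To our knowledge, the question has not been considered before. Greco and Marinucci (2026) seek the poles of a harmonic component that is known on the entire sphere, and the recovery theorem of Bendory, Dekel and Feuer (2015) also uses global data. In the rigidity theorems of Ghosh and Peres (2017), one observes the complement of a bounded region. The closest analytic results are the gap theorems for exponential sums of Ingham (1936), Kahane (1962), Haraux (1989) and Baiocchi, Komornik and Loreti (2002). They recover coefficients when the frequencies are prescribed. Here the poles are unknown, they may nearly coincide, and the number of waves may approach the dimension of each eigenspace.

Our contributions are the following.

1. With $O(n^\kappa)$ waves of degree $n$ and $\kappa<d-1$, the field is almost surely determined by its restriction to any nonempty open set, with a Lipschitz estimate. This covers the expansion of Alegría et al. (2021) and all its finite superpositions, for every covariance.
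2. For Gaussian amplitudes and Schoenberg matrices with polynomially bounded inverses, determination fails once the number of waves exceeds a constant times $n^{d-1}\log n$.
3. For Gaussian amplitudes, power-law spectra and about $n^\kappa$ waves per degree, we find the best rate for predicting the whole field from $N$ observations. The order is exact with noise, and exact up to logarithms without it. Sites in one cap attain it.

Section 2 gives the background. Section 3 contains contributions 1 and 2, and Section 4 contains contribution 3. Section 5 concludes. The proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Let $d\ge2$ and $\lambda=(d-1)/2$. We write $\mu$ for the uniform probability measure on $\mathbb S^d$, $\theta$ for the geodesic distance, and $B(u,r)$ for the cap with centre $u$ and radius $r$. The norm of $L^p(\mu)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$.

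The space $\mathcal H_n$ of spherical harmonics of degree $n$ has dimension $D_n\asymp n^{d-1}$, and $\Pi_n$ is the projection onto it. With $c_n=C_n^\lambda/C_n^\lambda(1)$ the normalized Gegenbauer polynomial, the wave of degree $n$ and pole $u$ is
$$\phi_{n,u}(x)=D_n^{1/2}c_n(u'x).$$
It has unit norm, and $\langle F,\phi_{n,u}\rangle=D_n^{-1/2}F(u)$ for $F\in\mathcal H_n$. Standard facts on spherical harmonics are taken from Dai and Xu (2013).

### 2.2. Multivariate wave fields

A continuous isotropic $k\times k$ covariance function has the form
$$\mathbb C(\theta)=\sum_{n\ge0}\mathbf B_nc_n(\cos\theta),\tag{1}$$
where the Schoenberg matrices $\mathbf B_n$ are positive semi-definite and summable. Given integers $L_n\ge1$, define
$$\mathbb Z(x)=\sum_{n\ge0}L_n^{-1/2}\sum_{l=1}^{L_n}\mathbf B_n^{1/2}\mathbf W_{n,l}\,\phi_{n,U_{n,l}}(x).\tag{2}$$
The poles $U_{n,l}$ are uniform on $\mathbb S^d$. The amplitudes $\mathbf W_{n,l}\in\mathbb R^k$ are centred with identity covariance. All these variables are independent.

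The field $\mathbb Z$ has covariance (1) and belongs to $L^2(\mathbb S^d;\mathbb R^k)$ almost surely. Its truncation at degree $R$ is denoted by $\mathbb Z^R$. The choice $L_n=1$ gives Equation (21) of Alegría et al. (2021), and a constant $L_n$ gives the superpositions in their Remark 8.

## 3. Determination from a cap

### 3.1. A stability inequality with unknown poles

The only assumption needed here is the following.

**C.1** $L_n=O(n^\kappa)$ for some $0\le\kappa<d-1$.

For an array of poles $\mathbf u=(u_{n,l})$, put
$$\mathcal V(\mathbf u)=\big\{f\in L^2(\mu):\ \Pi_nf\in\operatorname{span}\{\phi_{n,u_{n,l}}:l\le L_n\}\text{ for all }n\big\}.$$
Every component of $\mathbb Z$ and of $\mathbb Z^R$ lies in $\mathcal V(\mathbf U)$, where $\mathbf U=(U_{n,l})$.

**Theorem 1.** *Assume C.1, and let $E\subset\mathbb S^d$ be open and nonempty. There is a measurable function $\Gamma_E$ of the array of poles, with values in $[1,\infty]$ and with $\Gamma_E(\mathbf U)<\infty$ almost surely, that has the following property. If $\Gamma_E(\mathbf u)$ and $\Gamma_E(\tilde{\mathbf u})$ are finite, then*
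$$\|f-\tilde f\|\le\max\{\Gamma_E(\mathbf u),\Gamma_E(\tilde{\mathbf u})\}\,\|f-\tilde f\|_{L^2(E)}\tag{3}$$
*for all $f\in\mathcal V(\mathbf u)$ and $\tilde f\in\mathcal V(\tilde{\mathbf u})$.*

The two arrays may be related in any way. This allows us to compare a realization with a competitor that was chosen to fit it on $E$.

**Corollary 2.** *Assume C.1. For each nonempty open $E$ there is a Borel map that almost surely sends $\mathbb Z|_E$ to $\mathbb Z$. It depends neither on the matrices $\mathbf B_n$ nor on the laws of the amplitudes. In particular, up to null sets, the germ $\sigma$-field $\bigcap_{r>0}\sigma(\mathbb Z|_{B(x,r)})$ equals $\sigma(\mathbb Z)$ at every $x$.*

The same map therefore works when the $\mathbf B_n$ are drawn from the nonparametric prior of Alegría et al. (2021). Each truncation $\mathbb Z^R$ is a polynomial, so it is trivially determined by $\mathbb Z^R|_E$. For truncations, the content of (3) is that the constant does not depend on $R$.

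### 3.2. Sharpness

We now use two further conditions.

**C.2** The amplitudes are Gaussian.

**C.3** For some $s$ and all large $n$, the smallest eigenvalue of $\mathbf B_n$ is at least $n^{-s}$.

**Proposition 3.** *Assume C.2 and C.3, and let $E$ be a cap of radius less than $\pi/2$. None of the following fields is a measurable function of its restriction to $E$:*

1. *the Gaussian field with covariance (1);*
2. *the field (2), if $L_n\ge8(d+1)D_n\log n$ for all large $n$;*
3. *the field (2) with $L_n=1$, if all poles are replaced by one common uniform pole.*

*Moreover, for any $(L_n)$, the integrated mean squared errors of linear predictors of (2) based on values in $E$ are bounded away from zero.*

Thus, under C.2 and C.3, the exponent $d-1$ is the threshold for determination.

## 4. Extrapolation from finitely many observations

Suppose that we observe the sites $X_i$ and the values
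$$\mathbf Y_i=\mathbb Z(X_i)+\tau\mathbf e_i,\qquad i=1,\dots,N.\tag{4}$$
Here $\tau\ge0$ is fixed and the $\mathbf e_i$ are independent standard Gaussian vectors. The sites, the noise, and the variables in (2) are mutually independent. The law of (2) serves as the prior, and probabilities refer to the joint law of the field and the data.

**C.4** $L_n\asymp n^\kappa$ with $0\le\kappa<d-1$, and $\operatorname{trace}\mathbf B_n\asymp n^{-1-\varepsilon}$ with $\varepsilon>0$.

Define
$$r_N=\Big(\frac{\log N}{N}\Big)^{\frac{\varepsilon}{2(1+\kappa+\varepsilon)}}\quad\text{if }\tau>0,\qquad r_N=N^{-\frac{\varepsilon}{2(1+\kappa)}}\quad\text{if }\tau=0.\tag{5}$$

**Theorem 4.** *Assume C.2 and C.4.*

1. *Let the sites be independent and uniform on a nonempty open set $E$, and let $\hat{\mathbb Z}$ be a draw from the posterior. If $\tau>0$, then $\|\hat{\mathbb Z}-\mathbb Z\|=O_{\mathbb P}(r_N)$. If $\tau=0$, the same holds with $r_N$ multiplied by a fixed power of $\log N$.*
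2. *For any law of the sites on $(\mathbb S^d)^N$ and any predictors $\hat{\mathbb Z}$, possibly randomized,*
$$\lim_{c\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(\|\hat{\mathbb Z}-\mathbb Z\|\le c\,r_N\big)=0.$$

The error is measured on the whole sphere. The set $E$ affects the constants, but not the rate.

### 4.1. An illustration

For $\kappa=0$ and $\tau=0$, the rate is $N^{-\varepsilon/2}$ up to logarithms. This is the bound in Theorem 9 of Alegría et al. (2021) for truncation at degree $N$.

Consider their Scenario F1, a bivariate model on $\mathbb S^2$ with $\varepsilon=2$, and take Gaussian amplitudes. Data from any one cap predict the whole field at the rate $(\log N/N)^{1/3}$ with a nugget effect, and at the rate $N^{-1}$ up to logarithms without one. Kriging from a small cap is not consistent, by Proposition 3. For comparison, Matérn Gaussian process regression of the same smoothness has rate $N^{-1/4}$ when the noisy data cover the entire sphere (Rosa et al., 2023).

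## 5. Conclusion

Giving each degree its own pole changes the predictability of a wave field completely, although the covariance stays the same. No fixed number of superposed copies removes this effect. It should be kept in mind when such fields stand in for Gaussian ones in studies of nonlinear prediction.

Our constant $\Gamma_E$ is not explicit, and we give no efficient algorithm for the posterior. We also leave open the critical regime $L_n\asymp n^{d-1}$, and whether $E$ may be any set of positive measure.

## Appendix A: Proofs

### A.1. Tools

Constants $C,c>0$ may change from line to line. They do not depend on degrees, poles or coefficients. We use three published results.

**Privileged neighbourhoods** (Cartan, 1944; Hervé, 1963). Let germs $A_1,\dots,A_r$ generate an ideal of holomorphic germs at a point. There are arbitrarily small neighbourhoods $P$ of that point, each with a constant $C$, such that the following holds. Every bounded holomorphic $A$ on $P$ whose germ lies in the ideal equals $\sum_jG_jA_j$ on $P$, with $G_j$ holomorphic and $\sup_P|G_j|\le C\sup_P|A|$.

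**Matrix Chernoff bounds** (Tropp, 2012). Consider a sum of independent positive semi-definite $D\times D$ matrices of norm at most one, with mean $\mathfrak m I$. Its largest eigenvalue is at least $t$ with probability at most $D(e\mathfrak m/t)^t$. Its smallest eigenvalue is at most $\mathfrak m/2$ with probability at most $De^{-\mathfrak m/8}$.

**Random functionals** (Guédon et al., 2008, Theorem 1). Let $X$ have modulus of convexity of power type 2, let $\ell_1,\dots,\ell_L\in X^*$ have norm at most one, and put $\Theta=\sup_{\|h\|_X\le1}\sum_l\ell_l(h)^2$. For independent random signs $\epsilon_l$,
$$\mathbb E\sup_{\|h\|_X\le1}\Big|\sum_l\epsilon_l\ell_l(h)^2\Big|\le C\sqrt{\Theta\log 2L},$$
where $C$ depends only on the convexity constant. For $p\ge2$ with conjugate exponent $p'$, this covers all closed subspaces of $L^{p'}\oplus_2L^2$, with $C=C_p$.

Suppose now that the $\ell_l$ are random and independent, with $\sum_l\mathbb E\ell_l(h)^2\le\|h\|_X^2$. Symmetrization and Kahane's inequality give $\|\Theta\|_{L^s}\le1+C(\|\Theta\|_{L^s}\log2L)^{1/2}$. Hence
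$$(\mathbb E\Theta^s)^{1/s}\le C_{p,s}\log2L,\qquad s\ge1.\tag{6}$$

We next collect some facts on harmonics. The derivative of a Gegenbauer polynomial is largest at $1$, so
$$1-\frac{C_m^a(x)}{C_m^a(1)}\le\frac{m(m+2a)}{2a+1}(1-x),\qquad |x|\le1.\tag{7}$$
In particular $c_n(\cos\theta)\ge1-n^2\theta^2/2$. The Funk–Hecke formula then gives, for $F\in\mathcal H_n$ and $n\ge1$,
$$F(v)=\sigma_n^{-1}\int_{B(v,1/n)}F\,d\mu,\qquad\sigma_n\asymp n^{-d}.\tag{8}$$
If $F\in\mathcal H_m$ and $P$ is a polynomial of degree less than $|n-m|$, then $\Pi_n(PF)=0$. By Jackson's theorem, for smooth $\chi$ and every $A$,
$$\|\Pi_n(\chi F)\|\le C_{A,\chi}(1+|n-m|)^{-A}\|F\|,\qquad F\in\mathcal H_m.\tag{9}$$
The constant involves only finitely many derivatives of $\chi$.

In polar coordinates $(\theta,\omega)$ about a point, $F\in\mathcal H_n$ is the orthogonal sum of the functions $F^{(q)}=R_{n,q}(\theta)y_q(\omega)$, $q\le n$. Here $y_q$ is a harmonic of degree $q$ on $\mathbb S^{d-1}$. The factor $R_{n,q}$ is the positive multiple of $\sin^q\theta\,C_{n-q}^{q+\lambda}(\cos\theta)$ for which $\|F^{(q)}\|=\|y_q\|$. The inequality of Nevai, Erdélyi and Magnus (1994) and Darboux's formula (Szegő, 1975, Theorem 8.21.8) read
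$$\sin^\lambda\theta\,|R_{n,q}(\theta)|\le C(1+q)^{1/2},\tag{10}$$
$$\sin^\lambda\theta\,R_{n,q}(\theta)-c\cos\{(n+\lambda)\theta-(q+\lambda)\pi/2\}\to0\quad(n\to\infty).\tag{11}$$
In (11), $q$ and $\theta\in(0,\pi)$ are fixed, and $c>0$ depends only on $d$.

Since $\phi_{n,-u}=\pm\phi_{n,u}$, we use the projective distance $\vartheta=\min(\theta,\pi-\theta)$. For waves $\xi=(n,u)$ and $\zeta=(m,v)$ of positive degree, set
$$\rho(\xi,\zeta)=\min_\pm|nu\pm mv|\asymp|n-m|+n\vartheta(u,v).$$
We also write
$$\Phi_nh=\int h(w)\phi_{n,w}\,d\mu(w)=D_n^{-1/2}\Pi_nh.$$

**Lemma 5.** *For smooth $\chi$ and every $A$,*
$$|\langle\chi\phi_{n,u},\phi_{m,v}\rangle|\le C(1+|n-m|)^{-A}(1+n\vartheta(u,v))^{-\lambda}.$$

*Proof.* The inner product is $D_n^{-1/2}G(u)$, where $G=\Pi_n(\chi\phi_{m,v})$. Take polar coordinates about $v$, and let $\Omega$ be the Laplacian in $\omega$. It is a sum of squares of rotation fields fixing $v$, so it commutes with $\Pi_n$ and with multiplication by $\phi_{m,v}$.

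Applying (9) to $(1-\Omega)^d\chi$ gives
$$\|G^{(q)}\|\le C(1+q)^{-2d}(1+|n-m|)^{-A}.$$
We have $\sup|y_q|\le C(1+q)^{(d-2)/2}\|y_q\|$. Summing over $q$ with (10) yields $|G(u)|\le C(1+|n-m|)^{-A}\vartheta(u,v)^{-\lambda}$. Finally, $|G(u)|\le D_n^{1/2}\|G\|$ covers the case $n\vartheta\le1$. ∎

### A.2. Sums of boundedly many waves

Waves with nearby poles can cancel to high order, so their coefficients are not controlled by the norm of their sum. The next lemma gives a representation that is controlled. Its use of an ideal of coefficients follows Bautin's method, as developed by Françoise and Yomdin (1997).

**Lemma 6.** *Given $K$ and $M_0$, there is $M_1$ with the following property. Let $n\ge M_1$, $v_1,\dots,v_K\in B(u,M_0/n)$ and $g=\sum_ja_j\phi_{n,v_j}$. Then:*

1. *$g=\Phi_nh$, with $h$ supported in $B(u,M_1/n)$ and $|h|\le M_1n^d\|g\|$;*
2. *$\|g^{(q)}\|\le M_12^{-q}\|g\|$ in polar coordinates about $u$.*

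*Proof.* Use the coordinate $y=n\sin\theta\,\omega\in\mathbb R^d$ on the hemisphere about $u$. Let $H_{q,i}$ be real homogeneous harmonic polynomials of degree $q$ that form an orthonormal basis on $\mathbb S^{d-1}$. An orthogonal basis of $\mathcal H_n$ is
$$F_{q,i}=H_{q,i}(y)\,\frac{C_{n-q}^{q+\lambda}(\cos\theta)}{C_{n-q}^{q+\lambda}(1)}=H_{q,i}(y)f_q(1/n,|y|^2),\qquad q\le n.$$
Here the hypergeometric series of the Gegenbauer polynomial in $\sin^2\theta$ gives
$$f_q(t,s)=\sum_{l\ge0}\frac{s^l}{4^l\,l!\,(q+d/2)_l}\prod_{j<l}\{t(q+2j)-1\}\{t(q+2j+d-1)+1\}.$$
For complex $|s|\le S$ and $|t|\le(4S)^{-1/2}$, the ratio of term $l+1$ to term $l$ has modulus at most $(S+q+d/2+l)/(2l+2)$. So $f_q$ is holomorphic there and $|f_q|\le2^{S+q+d/2}$.

For all $q\ge0$, consider
$$A_{q,i}(a,y_1,\dots,y_K,t)=\sum_ja_jH_{q,i}(y_j)f_q(t,y_j\cdot y_j).$$
These functions are holomorphic and bounded by $C^{q+1}$ on a fixed complex neighbourhood of the real compact set $\{|a|=1,\ |y_j|\le M_0,\ t=0\}$. At each point of this set, finitely many of their germs generate the ideal generated by all of them. Cartan's theorem, compactness and homogeneity in $a$ give a $q_0$ such that
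$$|A_{q,i}|\le C^{q+1}\max_{q'\le q_0,\ i'}|A_{q',i'}|$$
for all real $a$, all real $|y_j|\le M_0$ and all small $t$.

Now let $t=1/n$ and let $y_j$ be the coordinate of $v_j$. For $q\le n$ we have $A_{q,i}=D_n^{1/2}\langle g,F_{q,i}\rangle$. For fixed $q$, the formula for Gegenbauer norms gives $\|F_{q,i}\|^2=O(n^{2q}n^{-(2q+d-1)})=O(1/D_n)$. Therefore
$$\Big(\sum_iA_{q,i}^2\Big)^{1/2}\le C_1^{q+1}\|g\|,\qquad q\le n.$$

By (7), $f_q(1/n,s)\ge1/2$ when $n\ge d$ and $0\le s\le(q+1)/2$. Put $r=2C_1$ and $r_q=\min\{r,\sqrt{(q+1)/2}\}$. For $F=\sum\beta_{q,i}F_{q,i}$, Bessel's inequality on the sphere $|y|=r_q$ gives
$$\Big(\sum_i\beta_{q,i}^2\Big)^{1/2}\le2r_q^{-q}\sup_{|y|\le r}|F|\le Cr^{-q}\sup_{|y|\le r}|F|.$$
Consequently
$$D_n^{1/2}|\langle g,F^{(q)}\rangle|\le C2^{-q}\|g\|\sup_{|y|\le r}|F|.\tag{12}$$

Taking $F=g^{(q)}$ and using $\sup|F|\le D_n^{1/2}\|F\|$ proves part 2. For part 1, sum (12) over $q$. By the Hahn–Banach theorem, $g=\int\phi_{n,v}\,d\nu(v)$ for a signed measure $\nu$ on $\{|y|\le r\}$ of total variation at most $C\|g\|$. By (8), we may take $h(w)=\sigma_n^{-1}\nu(B(w,1/n))$. ∎

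**Lemma 7.** *Let $\chi\ge0$ be smooth and not identically zero, and fix $K$. There is $M\ge1$ such that every $g=\sum_{j\le K}a_j\phi_{n_j,u_j}$ with all $n_j\ge M$ satisfies:*

1. *$g=\sum_j\Phi_{n_j}h_j$, with $h_j$ supported in $B(u_j,M/n_j)$ and $|h_j|\le Mn_j^d\|g\|$;*
2. *$\langle\chi g,g\rangle\ge\|g\|^2/M$.*

*Proof.* Otherwise there is a sequence of counterexamples of unit norm with $M\to\infty$. Pass to a subsequence along which each mutual distance $\rho$ between the $K$ waves is bounded or tends to infinity. This splits the waves into groups $G$, and $g=\sum_Gg_G$.

After changes of sign, the poles of a group lie within $O(1/n)$ of any chosen one of them, where $n$ is the least degree in the group. Its degrees lie in $[n,n+O(1)]$. Apply Lemma 6 to each of the orthogonal components $\Pi_mg_G$. Lemma 5 then gives
$$\langle\psi g_G,g_{G'}\rangle=o(\|g_G\|\,\|g_{G'}\|),\qquad G\ne G',\quad\psi\in\{1,\chi\}.$$
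Hence $\sum_G\|g_G\|^2\to1$, and part 1 holds eventually.

It remains to bound $\langle\chi g_G,g_G\rangle$ from below, along a further subsequence, when $g_G$ is normalized to have unit norm. After convergent rotations, one pole of $G$ is fixed, and the rotated weights converge uniformly to a rotation $\chi_*$ of $\chi$. In polar coordinates about this pole,
$$g_G=\sum_{j,q}R_{n+j,q}(\theta)y_{j,q}(\omega),\qquad\|y_{j,q}\|\le C2^{-q},$$
where $j$ has a bounded range. We may assume that $y_{j,q}\to y^*_{j,q}$, and then $\sum\|y^*_{j,q}\|^2=1$. Set
$$\Psi(\theta,\omega)=\sum_{j,q}e^{\mathrm ij\theta}(-\mathrm i)^qy^*_{j,q}(\omega).$$
By (10) and (11),
$$\sin^\lambda\theta\,g_G-c\operatorname{Re}\{e^{\mathrm i(n+\lambda)\theta-\mathrm i\lambda\pi/2}\Psi\}\to0\quad\text{in }L^2(d\theta\,d\omega).$$
The Riemann–Lebesgue lemma gives $\langle\chi g_G,g_G\rangle\to c'\iint\chi_*|\Psi|^2\,d\theta\,d\omega$, with $c'>0$.

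The function $\Psi$ is nonzero. By the geometric decay in $q$, it is real analytic on $(0,\pi)\times\mathbb S^{d-1}$, which is connected since $d\ge2$. So the limit is positive. Part 2 then holds eventually as well, a contradiction. ∎

### A.3. Properties of random poles

Fix a cap $E_0$ whose closure lies in $E$, and a nonzero smooth $\chi$ supported in $E_0$ with $0\le\chi\le1$. Put
$$\gamma=\frac1{8(d+1)},\qquad\eta=\frac{\min(\gamma,\,d-1-\kappa)}5,\qquad p=\frac{2d}\eta,\qquad K_0=2d+2.$$
Let $M$ be given by Lemma 7 with $K=2K_0$. For $\xi=(n,u)$, let $[F]_\xi^2$ be the mean of $F^2$ over $B(u,M/n)$. Let $\Lambda_n(\mathbf u)$ be the list of waves $(n,u_{n,l})$, $l\le L_n$.

Radial projection of the dyadic subdivisions of the faces of a cube gives nested partitions $\mathcal Q_j$, $j\ge0$, of the projective space. We view their $O(2^{jd})$ cells as symmetric subsets of $\mathbb S^d$. Each cell has $\vartheta$-diameter $O(2^{-j})$, and a set of diameter $O(2^{-j})$ meets $O(1)$ cells.

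**Lemma 8.** *Under C.1, almost surely, the array $\mathbf U$ has the following properties for all large $n$. The constant in P.2 is deterministic.*

**P.1** *Each $\xi\in\Lambda_n$ has at most $K_0$ waves of the array, itself included, within $\rho$-distance $n^{4\gamma}$.*

**P.2** *$\sum_{\xi\in\Lambda_n}[F]_\xi^2\le CD_n\|F\|^2$ for all $F\in\mathcal H_n$.*

**P.3** *If $2^j\le n$, each $Q\in\mathcal Q_j$ contains at most $n^\eta(1+n^\kappa2^{-jd})$ poles of degree $n$.*

**P.4** *Let $2^j\le n^{1-\gamma}$, $Q\in\mathcal Q_j$, $n\le m\le2n$ and $\psi\in\{1,\chi\}$. For every $h\in L^{p'}$ supported within distance $2^{-j}/4$ of $Q$,*
$$\sum_{\substack{\xi=(n,u)\in\Lambda_n\\ \vartheta(u,Q)\ge2^{-j}}}[\Pi_n(\psi\Phi_mh)]_\xi^2\le\frac{n^\eta}{(1+m-n)^4}\Big\{2^{j(d-1)}\|h\|_{p'}^2+n^\kappa\|\Phi_mh\|^2\Big\}.$$

*Proof.* We show that the failure probabilities are summable in $n$.

For P.1, the expected number of other waves within $n^{4\gamma}$ of a given one is at most $Cn^{4\gamma}n^\kappa n^{(4\gamma-1)d}\le Cn^{-1/2}$. By independence, P.1 fails with probability at most $L_n(Cn^{-1/2})^{K_0}=O(n^{-2})$.

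For P.2, the quadratic forms $F\mapsto D_n^{-1}[F]_\xi^2$ are independent and have norm at most one. Their sum has mean $(L_n/D_n)I$, and $L_n/D_n\le Cn^{-(d-1-\kappa)}$. Apply the matrix Chernoff bound with a large constant $t$.

For P.3, the scalar Chernoff bound gives failure probability at most $(Cn^{-\eta})^{n^\eta}$ for each cell.

Property P.4 is of restricted isometry type, as in Rudelson and Vershynin (2008). Given the poles, choose $w_l$ independently and uniformly in $B(U_{n,l},M/n)$. Unconditionally, the $w_l$ are independent and uniform on the sphere. Define
$$\ell_l(h)=(1+m-n)^2\,\Pi_n(\psi\Phi_mh)(w_l)\,\mathbf 1\{\vartheta(w_l,Q)\ge2^{-j}/2\}.$$
Lemma 5 gives $|\ell_l(h)|\le C2^{j\lambda}\|h\|_{p'}$, and (9) gives $\sum_l\mathbb E\ell_l(h)^2\le Cn^\kappa\|\Phi_mh\|^2$. So (6) applies, after a constant rescaling, to the norm whose square is the expression in braces.

For large $n$ we have $M/n\le2^{-j}/2$. Averaging over the $w_l$ shows that P.4 holds with $C\,\mathbb E(\Theta\mid\mathbf U)$ in place of $n^\eta$. This variable has $s$-th moment $O(\log^sn)$ for every $s$. Markov's inequality and a union bound over the polynomially many choices of $(j,Q,m,\psi)$ finish the proof. ∎

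### A.4. Proof of Theorem 1

Let $\mathcal U_J$ be the Borel set of arrays that satisfy P.1–P.4 for all $n\ge J$. Let $\mathcal G_J$ be the union of the spaces $\mathcal V(\mathbf u)+\mathcal V(\tilde{\mathbf u})$ over $\mathbf u,\tilde{\mathbf u}\in\mathcal U_J$. By Lemma 8, it suffices to find constants $C_J$ such that $\|g\|\le C_J\|g\|_{L^2(E)}$ on $\mathcal G_J$. We may take them nondecreasing and at least one, and let $\Gamma_E(\mathbf u)$ be $C_J$ for the least $J$ with $\mathbf u\in\mathcal U_J$.

*Step 1: clusters.* Let $n_1\ge J$ be large, and suppose first that $g\in\mathcal G_J$ has only degrees in $(n_1,R]$ for some $R$. Let $\Lambda$ list the waves of both arrays with these degrees, and let $\Lambda_n$ now denote those of degree $n$.

Join two waves of degrees $n$ and $m$ if their $\rho$-distance is at most $\min(n,m)^{2\gamma}$, and call the connected components clusters. A cluster has at most $K=2K_0$ members. Indeed, a connected set of $K+1$ waves with least degree $n$ has diameter at most $Cn^{2\gamma}\le n^{4\gamma}$. It also contains $K_0+1$ waves of one array, which contradicts P.1.

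Write $g=\sum_Gg_G$ over the clusters, and put $b_\xi=\|g_G\|$ for $\xi\in G$. By Lemma 7, $g_G=\sum_{\xi\in G}g_\xi$, where for $\xi=(n,u)$,
$$g_\xi=\Phi_nh_\xi,\qquad\operatorname{supp}h_\xi\subset B(u,M/n),\qquad|h_\xi|\le Mn^db_\xi.$$
For a set $\mathcal S$ of waves, put $b(\mathcal S)^2=\sum_{\xi\in\mathcal S}b_\xi^2$. For $F\in\mathcal H_n$ and $\mathcal S\subset\Lambda_n$,
$$|\langle g_\xi,F\rangle|\le Cb_\xi D_n^{-1/2}[F]_\xi,\qquad\Big\|\sum_{\xi\in\mathcal S}g_\xi\Big\|\le Cb(\mathcal S).\tag{13}$$
The second bound follows from the first, P.2 and duality.

*Step 2: distinct clusters interact weakly.* Fix $\psi\in\{1,\chi\}$ and $n\le m$. Let $S_{n,m}$ be the sum of $\langle\psi g_\xi,g_\zeta\rangle$ over all $\xi\in\Lambda_n$ and $\zeta\in\Lambda_m$ that lie in different clusters. We claim that
$$|S_{n,m}|\le Cn^{-\eta/2}(1+m-n)^{-2}\,b(\Lambda_n)b(\Lambda_m).\tag{14}$$
If $m-n>n^\gamma$, then $m\le2(m-n)^{1/\gamma}$. The claim follows by applying (9) to each term, with $A$ large, and using $L_n,L_m\le Cm^{d-1}$.

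Suppose that $m-n\le n^\gamma$. Call $(Q,Q')\in\mathcal Q_j^2$ separated if $2^j\le n^{1-\gamma}$ and $\vartheta(Q,Q')\ge2^{-j}$. Retain the separated pairs that are maximal for inclusion. Their products are disjoint and cover all $(u,v)$ with $\vartheta(u,v)\ge Cn^{\gamma-1}$. Each cell occurs in $O(1)$ retained pairs, because the parent of such a pair is not separated.

Two waves whose poles are not covered have $\rho\le Cn^\gamma$, so they lie in the same cluster. For two waves whose poles are covered, Lemma 5 gives
$$|\langle\psi g_\xi,g_\zeta\rangle|\le Cn^{-\gamma\lambda}(1+m-n)^{-2}b_\xi b_\zeta.$$
Clusters have bounded size, so the covered pairs that lie in one cluster contribute no more than the right side of (14). We may therefore replace $S_{n,m}$ by the sum over all covered pairs.

Fix a retained pair $(Q,Q')\in\mathcal Q_j^2$. Let $\mathcal S\subset\Lambda_n$ and $\mathcal S'\subset\Lambda_m$ consist of the waves with poles in $Q$ and $Q'$, respectively. Put $h=\sum_{\zeta\in\mathcal S'}h_\zeta$. We have $\|h_\zeta\|_{p'}\le Cn^{d/p}b_\zeta$, so P.3 and (13) give
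$$\|h\|_{p'}^2\le Cn^{2\eta}(1+n^\kappa2^{-jd})\,b(\mathcal S')^2,\qquad\|\Phi_mh\|\le Cb(\mathcal S').$$
The contribution of this pair is $\sum_{\xi\in\mathcal S}\langle g_\xi,\Pi_n(\psi\Phi_mh)\rangle$. By (13), and P.4 for both arrays and the cell $Q'$, its square is at most
$$\frac{Cn^{3\eta}}{(1+m-n)^4}\cdot\frac{2^{j(d-1)}+n^\kappa}{n^{d-1}}\,b(\mathcal S)^2b(\mathcal S')^2\le\frac{Cn^{-2\eta}}{(1+m-n)^4}\,b(\mathcal S)^2b(\mathcal S')^2.$$
Sum over the retained pairs of each generation by the Cauchy–Schwarz inequality. There are $O(\log n)$ generations, so (14) follows.

Summing (14) over $n$ and $m$ gives
$$\Big|\langle\psi g,g\rangle-\sum_G\langle\psi g_G,g_G\rangle\Big|\le Cn_1^{-\eta/2}\sum_G\|g_G\|^2.$$
Fix $n_1$ large. Using both choices of $\psi$ and part 2 of Lemma 7, we obtain
$$\sum_\xi b_\xi^2\le C\|g\|^2,\qquad\|g\|\le C\|g\|_{L^2(E_0)}.\tag{15}$$
Letting $R\to\infty$ extends the second bound to all $g\in\mathcal G_J$ with no degrees up to $n_1$.

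*Step 3: low degrees.* We adapt the averaging device of Haraux (1989) and the compactness argument of Bardos, Lebeau and Rauch (1992).

Averaging over geodesic spheres of radius $\theta$ acts on $\mathcal H_m$ as multiplication by $c_m(\cos\theta)$. For small $\theta$, it is a contraction from $L^2(E)$ to $L^2(E_0)$. Fix $n>n_1$. The polynomials $c_0,\dots,c_n$ are linearly independent on every interval. So some finite combination $T$ of these averages annihilates $\mathcal H_m$ for $m\le n_1$ and is the identity on $\mathcal H_n$. Since $T$ preserves $\mathcal G_J$, (15) gives
$$\|\Pi_ng\|\le\|Tg\|\le C\|Tg\|_{L^2(E_0)}\le C(n)\|g\|_{L^2(E)},\qquad g\in\mathcal G_J.$$

Suppose that $g_i\in\mathcal G_J$, $\|g_i\|=1$ and $\|g_i\|_{L^2(E)}\to0$. By the last display, every weak limit point is a polynomial of degree at most $n_1$. It vanishes on $E$, so it is zero. Hence the part of $g_i$ of degree at most $n_1$ tends to zero in norm. The remaining part then tends to zero in $L^2(E)$, and by (15) in $L^2(\mu)$. This contradicts $\|g_i\|=1$. ∎

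### A.5. Proof of Corollary 2

Let $\mathcal F_j$ be the closure in $L^2(\mu)$ of the union of the spaces $\mathcal V(\mathbf u)$ with $\Gamma_E(\mathbf u)\le j$. By (3), restriction to $E$ maps $\mathcal F_j$ onto a closed subset of $L^2(E)$ and has a $j$-Lipschitz inverse there. These inverses agree as $j$ increases, so they define a Borel map. Almost surely, every component of $\mathbb Z$ lies in some $\mathcal F_j$. ∎

### A.6. Proof of Proposition 3

Given the poles, each field is Gaussian with covariance operator $\bigoplus_n\mathbf B_n\otimes\Sigma_n$.

In case 1, $\Sigma_n=I/D_n$. In case 2, the matrix Chernoff bound and the Borel–Cantelli lemma give $\Sigma_n\ge I/(2D_n)$ for all large $n$. In case 3, $\Sigma_n$ is the projection onto $\phi_{n,U}$, and $E$ misses an open band of parallels about the common pole $U$.

In each case we can choose a smooth $\psi\ne0$ that vanishes on $E$ and is orthogonal to any prescribed finite set of degrees. In case 3, we choose it zonal about $U$. Its harmonic components decay faster than any power. By C.3, for a suitable set of degrees, $\boldsymbol\psi=(\psi,0,\dots,0)'$ belongs to the Cameron–Martin space.

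Given the poles, the field is therefore $G\boldsymbol\psi+\mathbb Z_0$, where $G$ is a nondegenerate Gaussian variable independent of $\mathbb Z_0$. Its restriction to $E$ is that of $\mathbb Z_0$, and so does not determine the field.

In case 1, every predictor has integrated mean squared error at least $\mathbb EG^2\|\psi\|^2$. The error of a linear predictor depends only on (1), which proves the last assertion. ∎

### A.7. Proof of Theorem 4, part 1

Choose $p_0>2$ with $p_0\lambda<d$ and $1/2-1/p_0\le(d-1-\kappa)/(2d)$. Then choose $\alpha$ with $(\alpha-1)(1-2/p_0)>1$. We allow $\tau>0$ to depend on $N$, and show that $\|\hat{\mathbb Z}-\mathbb Z\|=O_{\mathbb P}(R^{-\varepsilon/2})$ whenever $R\to\infty$ and
$$\frac{\tau^2R^{1+\kappa}\log N}{N}\asymp R^{-\varepsilon},\qquad R^{1+\kappa}\le\frac N{\log^\alpha N}.\tag{16}$$
Draw $\hat{\mathbb Z}$ together with its poles $\hat{\mathbf U}$. Unconditionally, this pair has the law of $(\mathbb Z,\mathbf U)$.

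*Step 1: a truncated error on $E$.* We use a standard information inequality (compare Zhang, 2006). Let $\mu_E$ be the uniform law on $E$. Let $\pi_z$ be the density of the data when the field is $z$, and let $\bar\pi$ be its prior average. The Hellinger affinity for one observation is
$$a(z,\tilde z)=\int\exp\{-|z-\tilde z|^2/(8\tau^2)\}\,d\mu_E.$$
The joint density of $(\mathbb Z,\hat{\mathbb Z},\text{data})$ with respect to two copies of the prior and the dominating measure is $\pi_z\pi_{\tilde z}/\bar\pi$. Hence $a(\mathbb Z,\hat{\mathbb Z})^{-N}\bar\pi/\sqrt{\pi_{\mathbb Z}\pi_{\hat{\mathbb Z}}}$ has mean one. Jensen's inequality gives
$$N\,\mathbb E\{-\log a(\mathbb Z,\hat{\mathbb Z})\}\le\mathbb E\log(\pi_{\mathbb Z}/\bar\pi)=:\mathcal I,$$
where $\mathcal I$ is the mutual information between the field and the data.

Form $\mathbb Z^\circ$ from $\mathbb Z^R$ by rounding all poles and amplitudes to precision $N^{-A}$, with $A$ a large constant. Its entropy is $O(R^{1+\kappa}\log N)$. Since $\|\phi_{n,u}-\phi_{n,v}\|\le n\theta(u,v)$, we have $\mathbb E\|\mathbb Z-\mathbb Z^\circ\|^2=O(R^{-\varepsilon})$. By the chain rule,
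$$\mathcal I\le CR^{1+\kappa}\log N+CN\tau^{-2}R^{-\varepsilon}.$$
Using $-\log a\ge1-a$ and (16), we obtain
$$\mathbb E\int_E\min(\tau^2,|\mathbb Z-\hat{\mathbb Z}|^2)\,d\mu\le CR^{-\varepsilon}.\tag{17}$$
In particular, $\mathcal A=\{x\in E:|\mathbb Z-\hat{\mathbb Z}|>\tau\}$ has measure $O_{\mathbb P}(\log^{1-\alpha}N)$.

*Step 2: the error cannot concentrate on $\mathcal A$.* Let $g$ be a component of $\mathbb Z^R-\hat{\mathbb Z}^R$. We prove a bound of $\Lambda(p)$ type, in the sense of Bourgain (1989), with a logarithmic loss:
$$\|g\|_{p_0}^2\le O_{\mathbb P}(\log N)\|g\|^2.\tag{18}$$

Lemma 5 with $\chi=1$ gives $|\phi_{n,w}|\le C\vartheta(\cdot,w)^{-\lambda}$, so $\|\phi_{n,w}\|_{p_0}\le C$. Take auxiliary points $w_{n,l}$ as in the proof of Lemma 8. By the dual Sobolev inequality,
$$\sum_{n\ge1}\sum_l\mathbb E\langle h,\phi_{n,w_{n,l}}\rangle^2=\sum_{n\ge1}\frac{L_n}{D_n}\|\Pi_nh\|^2\le C\|h\|_{p_0'}^2.$$
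Thus (6) and Jensen's inequality show that
$$\Theta_R(\mathbf U)=\sup_{\|h\|_{p_0'}\le1}\ \sum_{1\le n\le R}\ \sum_{\xi\in\Lambda_n(\mathbf U)}D_n^{-1}[\Pi_nh]_\xi^2$$
has mean $O(\log N)$.

Suppose that $\mathbf U,\hat{\mathbf U}\in\mathcal U_J$. By (13), (15) and duality, the part of $g$ of degree above $n_1$ has squared $L^{p_0}$ norm at most $C\{\Theta_R(\mathbf U)+\Theta_R(\hat{\mathbf U})\}\|g\|^2$. The other part lies in a fixed finite-dimensional space. Since $\mathbb P(\mathbf U\in\mathcal U_J)\to1$ as $J\to\infty$, (18) follows.

*Step 3: extrapolation.* By Hölder's inequality, (18) and the choice of $\alpha$, we have $\int_{\mathcal A}g^2\,d\mu=o_{\mathbb P}(1)\|g\|^2$. Both discarded tails have squared norm $O_{\mathbb P}(R^{-\varepsilon})$, so (17) gives $\int_{E\setminus\mathcal A}g^2\,d\mu=O_{\mathbb P}(R^{-\varepsilon})$. Theorem 1 now yields
$$\|g\|^2\le O_{\mathbb P}(R^{-\varepsilon})+o_{\mathbb P}(1)\|g\|^2,$$
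which proves the claimed bound.

For fixed $\tau>0$, take $R\asymp(N/\log N)^{1/(1+\kappa+\varepsilon)}$.

For $\tau=0$, take $R=\lfloor(N/\log^\alpha N)^{1/(1+\kappa)}\rfloor$ and add artificial noise at the level prescribed by (16). A posterior draw $\tilde{\mathbb Z}$ from the perturbed data is within $O_{\mathbb P}(R^{-\varepsilon/2})$ of $\mathbb Z$. It is a randomized function of the exact data. So, for a draw $\hat{\mathbb Z}$ from the exact posterior, $(\hat{\mathbb Z},\tilde{\mathbb Z})$ has the law of $(\mathbb Z,\tilde{\mathbb Z})$. The triangle inequality completes the proof. ∎

### A.8. Proof of Theorem 4, part 2

Write $\mathbb Z_*=\mathbb Z^{2R}-\mathbb Z^R=\sum_\xi\mathbf a_\xi\phi_\xi$. This sum has $S\asymp R^{1+\kappa}$ waves, and $\mathbb E|\mathbf a_\xi|^2\asymp R^{-\varepsilon}/S$.

By P.2 and (8), with probability tending to one as $R\to\infty$,
$$\sum_\xi|\langle f,\phi_\xi\rangle|^2\le C\|f\|^2\quad\text{for all }f.\tag{19}$$
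Given such poles, $\mathbb Z_*$ is Gaussian. Its covariance operator $\Sigma$ has trace of order $R^{-\varepsilon}$ and norm at most $CR^{-\varepsilon}/S$. The variance of its squared norm is at most $2\|\Sigma\|\operatorname{trace}\Sigma$. By Chebyshev's inequality, with probability tending to one,
$$\|\mathbb Z_*\|\ge c_0R^{-\varepsilon/2},\qquad\sum_\xi|\mathbf a_\xi|^4\le CR^{-2\varepsilon}/S.\tag{20}$$

*The case $\tau=0$.* Reveal the poles and all other degrees to the predictor. The data are then $kN$ linear functionals of $\mathbb Z_*$. Conditioning on them lowers the trace of $\Sigma$ by at most $kN\|\Sigma\|$, and does not raise its norm. Take $R$ to be a large constant times $N^{1/(1+\kappa)}$, so that half of the trace remains. By Anderson's and Chebyshev's inequalities, every predictor has error at least $cR^{-\varepsilon/2}$ with probability tending to one.

*The case $\tau>0$.* Let $f$ be the projection of $\hat{\mathbb Z}$ onto the degrees in $(R,2R]$, normalized to have unit norm. Put $f=0$ if this projection vanishes. For $\beta>0$, set
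$$\mathcal S=\{\xi:|\langle f,\phi_\xi\rangle|>\beta S^{-1/2}\}.$$
Suppose that (19) and (20) hold and that $\|\hat{\mathbb Z}-\mathbb Z\|\le c_0R^{-\varepsilon/2}/2$. Then
$$\tfrac12c_0R^{-\varepsilon/2}\le\langle\mathbb Z_*,f\rangle\le\beta S^{-1/2}\sum_\xi|\mathbf a_\xi|+C\Big(\sum_{\xi\in\mathcal S}|\mathbf a_\xi|^2\Big)^{1/2}\le CR^{-\varepsilon/2}\big\{\beta+(|\mathcal S|/S)^{1/4}\big\}.$$
For a small fixed $\beta$, this forces $|\mathcal S|\ge\beta S$.

Let $\mathbb Q$ be the joint law obtained by omitting $\mathbb Z_*$ from the observations (4). Under $\mathbb Q$, the function $f$ is independent of the poles of $\mathbb Z_*$. Given $f$, the events $\{\xi\in\mathcal S\}$ are independent. By Markov's inequality, their probabilities sum to at most
$$\beta^{-2}S\max_{R<n\le2R}\frac{L_n}{D_n}\le CSR^{-(d-1-\kappa)}.$$
The Chernoff bound gives $\mathbb Q(|\mathcal S|\ge\beta S)\le\exp(-cS\log R)$.

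For every design, the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ equals
$$\frac N{2\tau^2}\sum_{R<n\le2R}\operatorname{trace}\mathbf B_n\le CNR^{-\varepsilon}.$$
The data processing inequality therefore yields
$$\mathbb P(|\mathcal S|\ge\beta S)\le\frac{CNR^{-\varepsilon}+\log2}{cS\log R}.$$
For $R=\lceil(tN/\log N)^{1/(1+\kappa+\varepsilon)}\rceil$, the upper limit of the right side is at most $C/t$. Moreover, $R^{-\varepsilon/2}/r_N$ tends to a positive constant depending on $t$. Letting $t\to\infty$ completes the proof. ∎

## References

ALEGRÍA, A., BISSIRI, P. G., CLEANTHOUS, G., PORCU, E. and WHITE, P. (2021). Multivariate isotropic random fields on spheres: Nonparametric Bayesian modeling and $L^p$ fast approximations. *Electron. J. Stat.* **15** 2360–2392.

ALEGRÍA, A., EMERY, X. and LANTUÉJOUL, C. (2020). The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. *Stat. Comput.* **30** 1403–1418.

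BAIOCCHI, C., KOMORNIK, V. and LORETI, P. (2002). Ingham–Beurling type theorems with weakened gap conditions. *Acta Math. Hungar.* **97** 55–95.

BARDOS, C., LEBEAU, G. and RAUCH, J. (1992). Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* **30** 1024–1065.

BENDORY, T., DEKEL, S. and FEUER, A. (2015). Exact recovery of Dirac ensembles from the projection onto spaces of spherical harmonics. *Constr. Approx.* **42** 183–207.

BOURGAIN, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.* **162** 227–245.

CARTAN, H. (1944). Idéaux de fonctions analytiques de $n$ variables complexes. *Ann. Sci. École Norm. Sup.* **61** 149–197.

DAI, F. and XU, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, New York.

FRANÇOISE, J.-P. and YOMDIN, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* **146** 185–205.

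GHOSH, S. and PERES, Y. (2017). Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Math. J.* **166** 1789–1858.

GRECO, G. and MARINUCCI, D. (2026). Sparsity for isotropic spherical random fields. arXiv:2601.21535.

GUÉDON, O., MENDELSON, S., PAJOR, A. and TOMCZAK-JAEGERMANN, N. (2008). Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* **24** 1075–1095. Theorem numbering as in arXiv:0801.3556.

HARAUX, A. (1989). Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire. *J. Math. Pures Appl.* **68** 457–465.

HERVÉ, M. (1963). *Several Complex Variables: Local Theory*. Oxford University Press.

INGHAM, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* **41** 367–379.

KAHANE, J.-P. (1962). Pseudo-périodicité et séries de Fourier lacunaires. *Ann. Sci. École Norm. Sup.* **79** 93–150.

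LU, T., MA, C. and XIAO, Y. (2023). Strong local nondeterminism and exact modulus of continuity for isotropic Gaussian random fields on compact two-point homogeneous spaces. *J. Theoret. Probab.* **36** 2403–2425.

MA, C. (2016). Stochastic representations of isotropic vector random fields on spheres. *Stoch. Anal. Appl.* **34** 389–403.

NEVAI, P., ERDÉLYI, T. and MAGNUS, A. P. (1994). Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. *SIAM J. Math. Anal.* **25** 602–614.

ROSA, P., BOROVITSKIY, V., TERENIN, A. and ROUSSEAU, J. (2023). Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. arXiv:2309.10918.

RUDELSON, M. and VERSHYNIN, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** 1025–1045.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

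TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

ZHANG, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
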